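# Nearly Multi-Task Rates for Multi-Label Learning with Lipschitz Models on Gaussian-Generated Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning, $c$ tasks with $n$ examples each share the cost of a model class of log-cardinality $D$, and the generalization gap is of order $\sqrt{D/(nc)}$. Zhang & Zhang (2024) suggested that $1/\sqrt{nc}$ is also the right scale for multi-label learning. The multi-task argument does not apply there, because the $c$ labels belong to the same instances and may be arbitrarily dependent. We prove a uniform bound of $c^{o(1)}\sqrt{1/n+D/(nc)}$ for the surrogate Hamming loss, with no assumption on the labels. The bound requires a bounded Lipschitz base loss, models that are Lipschitz in the Euclidean norm, and inputs that are a Lipschitz image of a Gaussian vector, with the product of the three Lipschitz constants bounded. It covers neural networks of any depth, where $D$ is the number of weights up to a logarithm. A lower bound for all learners matches it up to the factor $c^{o(1)}$. We also obtain bounds for the Ranking loss and Macro-Averaged AUC. The main tool is a new inequality for random vector-valued Lipschitz maps on Gaussian space.

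## 1. Introduction

In multi-label learning, each instance is annotated with $c$ labels. Most current models predict all of them from one shared nonlinear representation. Every example supplies $c$ training signals for that representation, so one expects additional labels to reduce the number of examples needed.

Generalization theory has mostly pursued a weaker goal, which is to show that additional labels do little harm (Maurer, 2016; Lei et al., 2019; Foster & R ak hlin, 2019; Wu & Zhu, 2020). Zhang & Zhang (2024) raise the stronger question in their Section 6. They compare multi-label learning with multi-task learning, where the rate is $1/\sqrt{nc}$ (Baxter, 2000), and ask for a theory at that scale.

The obstacle is the shared instance. A multi-task sample contains $nc$ independent losses, while a multi-label sample contains only $n$. One noise event may flip every label of an example, and the labels may be a very irregular function of the input. The loss of a single fixed model can therefore have variance of order one for every $c$.

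We show that this variance does not multiply the complexity of the model class. For Lipschitz models on Gaussian-generated inputs, $c$ labels reduce the effective complexity from $D$ to $1+D/c$, up to a factor $c^{o(1)}$. Our contributions are as follows.

- For the surrogate Hamming loss we prove the uniform bound $c^{o(1)}\sqrt{1/n+\nu^2D/(nc)}$, where $\nu\ge1$ bounds the product of the Lipschitz constants of the base loss, the model and the input generator. The labels are arbitrary. Under a weaker concentration assumption we prove a simpler bound with a slower rate.
- We prove that a random bounded Lipschitz map that is sub-Gaussian in $L_2$ is also sub-Gaussian at a typical Gaussian point, with a nearly optimal constant.
- We prove a minimax lower bound that matches the Hamming bound in $n$, $c$, $D$ and $\nu$, up to the factor $c^{o(1)}$.
- Under the same assumptions we bound the Ranking loss and Macro-Averaged AUC. For the latter, imbalance enters through a harmonic mean over the labels.

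Section 2 fixes the setting. Section 3 gives the upper and lower bounds, and Section 4 treats Macro-Averaged AUC. Sections 5 to 7 compare with earlier work, discuss the limitations and conclude. Complete proofs are in the appendix.

## 2. Preliminaries

### 2.1. Multi-Label Learning

Let $S=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from a distribution $P$ on $\mathbb R^d\times\{-1,+1\}^c$. Let $\mathcal F$ be a class of maps $f=(f_1,\dots,f_c):\mathbb R^d\to\mathbb R^c$. For a loss $L$, let $R(f)=\mathbb E L(f(x),y)$ be the risk and $\widehat R_S(f)$ its empirical version. We study

$$\Delta(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\big|R(f)-\widehat R_S(f)\big|.$$

Empirical risk minimization has expected excess risk at most $2\Delta(\mathcal F)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm.

### 2.2. Related Evaluation Metrics

Fix a base loss $\ell:\mathbb R\to[0,1]$, which need not be convex. The surrogate **Hamming loss** and **Ranking loss** are

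$$L_H(f(x),y)=\frac1c\sum_{j=1}^c\ell(y_jf_j(x)),\qquad L_R(f(x),y)=\frac{1}{|Y^+||Y^-|}\sum_{p\in Y^+}\sum_{p'\in Y^-}\ell(f_p(x)-f_{p'}(x)),$$

where $Y^+$ and $Y^-$ are the sets of relevant and irrelevant labels. Taking $\ell$ to be a ramp function gives margin bounds for the corresponding 0–1 metrics.

### 2.3. Related Complexity Measures

Unless stated otherwise, $\mathcal F$ is finite and $D=\log(2|\mathcal F|)$. Parametric classes are handled by discretization.

For a random vector $V$ in a Hilbert space, the **sub-Gaussian constant** $\mathrm{sg}(V)$ is the least $\sigma$ such that $\mathbb Ee^{\langle a,V\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. If it is finite, then $\mathbb EV=0$.

The letter $C$ denotes an absolute constant that may change between occurrences. With the same convention,

$$\Lambda_t=\exp\Big(C\sqrt{\log(16t)\,\log\log(16t)}\Big)=t^{o(1)}.$$

Thus $\Lambda_{c^2}$, and $\Lambda_c$ times a fixed power of $\log(16c)$, are again of the form $\Lambda_c$.

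## 3. Generalization Bounds for Lipschitz Models

**Assumption 3.1.** The base loss $\ell:\mathbb R\to[0,1]$ is $\mu$-Lipschitz. Every $f\in\mathcal F$ satisfies $\|f(x)-f(x')\|\le\rho\|x-x'\|$.

**Assumption 3.2** (concentrated inputs). The law of $x$ is a mixture of $m$ distributions. Under each of them, $\mathrm{sg}(\varphi(x)-\mathbb E\varphi(x))\le\kappa$ for every 1-Lipschitz $\varphi$.

**Assumption 3.3** (Gaussian-generated inputs). We have $x=\Psi_\zeta(\xi)$, where $\zeta\in[m]$, $\xi$ is a standard Gaussian vector of any dimension independent of $\zeta$, and each $\Psi_a$ is $\kappa$-Lipschitz.

Assumption 3.3 implies Assumption 3.2. It covers Gaussian mixtures, the uniform distribution on a cube, strongly log-concave laws (Caffarelli, 2000), and outputs of Lipschitz generative models. The learner need not know $\Psi$. **We assume nothing about the law of $y$ given $x$.** Throughout,

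$$\nu=\max\{1,\mu\rho\kappa\}.$$

Both losses are linear in a vector that depends only on the labels.

**Proposition 3.4.** *Under Assumption 3.1, each of $L_H$ and $L_R$ can be written as $\langle u(y),g_f(x)\rangle$ with $\|g_f\|\le1$, as follows.*

1. *For $L_H$, $g_f$ maps into $\mathbb R^{2c}$ and is $\mu\rho/\sqrt c$-Lipschitz, and $\|u(y)\|^2=2$.*
2. *For $L_R$, $g_f$ maps into $\mathbb R^{c^2}$ and is $\sqrt2\mu\rho/\sqrt c$-Lipschitz, and $\|u(y)\|^2=c^2/(|Y^+||Y^-|)$.*

The map $g_f$ has a small Lipschitz constant. The loss itself need not concentrate, because $u(y)$ is arbitrary.

### 3.1. A Basic Bound

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, the Hamming loss satisfies*

$$\Delta(\mathcal F)\le3\sqrt{\frac mn}+6\left(\frac{\nu^2(D+n)}{nc}\right)^{1/4}.$$

*Proof Sketch.* The Cauchy–Schwarz inequality removes the labels from the Rademacher complexity. What remains are the inner products $\langle g_f(x),g_{f'}(x)\rangle$, which are Lipschitz and therefore concentrate. □

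**Remark 3.6.** For a constant target accuracy and large $c/\nu^2$, Theorem 3.5 already shows that $O(m+\nu^2D/c)$ examples suffice. However, its exponent is $1/4$, and it does not vanish as $n\to\infty$. The same loss of a square root occurs when a restricted isometry constant is bounded through pairwise inner products.

### 3.2. Tighter Bounds

Let $\gamma$ be the standard Gaussian measure. The following lemma is the main technical result.

**Lemma 3.7.** *Let $\lambda\ge1/q$. Let $h$ be a random element of a finite-dimensional space of maps $\mathbb R^{d}\to\mathbb R^q$. Suppose that almost surely $h$ is $\lambda$-Lipschitz and $\sup_x\|h(x)\|\le1$. Suppose also that $\mathrm{sg}(h)\le\sigma$, with $h$ viewed as a vector in $L_2(\gamma;\mathbb R^q)$. For fixed $x$, let $\mathrm{sg}(h(x))$ be the sub-Gaussian constant of the random vector $h(x)\in\mathbb R^q$. Then*

$$\int\mathrm{sg}(h(x))\,\gamma(dx)\le\Lambda_q\,(\sigma+\lambda).$$

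The worst direction in $\mathrm{sg}(h(x))$ may depend on $x$ in any way. This is what allows arbitrary labels.

*Proof Sketch.* We bound the largest value of $\|\mathbb E[h(x)\mid A]\|^2$ over events $A$ of probability at least $e^{-R}$. We reveal $x$ along a Brownian path and approximate the resulting stochastic integrals by sampling from $A$. The sampling variance has two parts. The leading eigenspace of the second moment of $h$ given $A$ is controlled by events of probability $e^{-QR}$, for a large $Q$. The remaining part is controlled by Gaussian integration by parts. This gives a recursion from level $R$ to level $QR$, which ends when $R\ge\lambda^{-2}$. □

Lemma 3.7 yields a bound for all losses of the form in Proposition 3.4.

**Lemma 3.8.** *Let $z=(\zeta,\xi,u)$, where $\zeta\in[m]$, $\xi$ is standard Gaussian and independent of $\zeta$, and $u\in\mathbb R^q$ depends on them arbitrarily. Suppose that $\mathbb E\|u\|^2\le U^2$ and $\|u\|\le U'$, where $0<U\le U'$. Let $\mathcal G$ be a finite class of maps $g(\zeta,\xi)\in\mathbb R^q$ with $\|g\|\le1$ that are $\lambda$-Lipschitz in $\xi$, where $\lambda\ge1/q$. For i.i.d. copies $z_1,\dots,z_n$ of $z$,*

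$$\mathbb E\max_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\langle u_i,g(\zeta_i,\xi_i)\rangle-\mathbb E\langle u,g(\zeta,\xi)\rangle\Big|\le\Lambda_q\,U\sqrt{\log\frac{eU'}{U}}\sqrt{\frac{m+\lambda^2\log(2|\mathcal G|)}{n}}.$$

*Proof Sketch.* We observe the maximizer in Gaussian noise of decreasing size, and decompose it into increments of its posterior mean. An increment with sub-Gaussian constant $\sigma\ge\lambda$ carries $O(m/\sigma^2)$ nats about the sample. The remainder has constant $O(\lambda)$ and carries at most $\log(2|\mathcal G|)$ nats. Lemma 3.7 turns each of these facts into a generalization bound. □

Our main theorem follows.

**Theorem 3.9.** *Let Assumptions 3.1 and 3.3 hold. For every conditional law of the labels, the Hamming loss satisfies*

$$\Delta(\mathcal F)\le\Lambda_c\sqrt{\frac mn+\frac{\nu^2D}{nc}}.$$

*If $\min\{|Y^+|,|Y^-|\}\ge s\ge1$ almost surely, the Ranking loss satisfies*

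$$\Delta(\mathcal F)\le\Lambda_c\sqrt{\frac{mc+\nu^2D}{ns}}.$$

*With probability at least $1-\delta$, the same bounds hold for $\sup_f|R(f)-\widehat R_S(f)|$ after adding $\sqrt{\log(1/\delta)/(2n)}$.*

**Corollary 3.10.** *Let $\mathcal F$ consist of the networks $x\mapsto W_T\phi(W_{T-1}\cdots\phi(W_1x))$ with $N$ weights and $\|W_t\|_{\rm op}\le\rho_t$, where $\phi$ is 1-Lipschitz and $\phi(0)=0$. Put $\rho=\prod_t\rho_t$. For a $\mu$-Lipschitz base loss with values in $[0,1]$, and under Assumption 3.3, the Hamming loss satisfies*

$$\Delta(\mathcal F)\le\Lambda_c\sqrt{\frac mn+\frac{\nu^2N\log(3+3n\mu T\rho\,\mathbb E\|x\|)}{nc}}.$$

**Remark 3.11.** The condition $\nu=O(1)$ allows every label to have a score of order one. For example, it holds for $f(x)=Wx$ with orthonormal rows and standard Gaussian $x$. When $m=1$, the Poincaré inequality bounds the covariance of the scores by $\rho^2\kappa^2I$. The ratio $c/\nu^2$ is thus an effective number of labels. It is a property of the model, and dependence among the observed labels does not reduce it.

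A network of depth $T$ and width $c$ has $Tc^2$ weights. If $\nu$ and $m$ are bounded, then $Tc^{1+o(1)}/\varepsilon^2$ examples, up to a logarithm, give accuracy $\varepsilon$. This is essentially the number of neurons.

### 3.3. A Lower Bound

Let $[t]$ denote the clipping of a real number $t$ to the interval $[-1,1]$.

**Theorem 3.12.** *Let $\ell(t)=(1-[t])/2$, let $r$ divide $c$, and let $M\ge1$ be an integer. There is a class $\mathcal F$ of $\sqrt r$-Lipschitz maps with $|\mathcal F|=M^{c/r}+2$ that has the following property. For every $n$ and every learner, proper or not, some distribution with standard Gaussian inputs satisfies*

$$\mathbb ER(\hat f)-\min_{f\in\mathcal F}R(f)\ge\frac1C\min\Big\{1,\sqrt{\frac1n+\frac{rD}{nc}}\Big\}$$

*for the Hamming loss.*

*Proof Sketch.* Flipping all labels together gives the first term. For the second, we form $c/r$ groups of identical labels and let each group depend on one unknown coordinate out of $M$. □

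**Remark 3.13.** Here $\nu\asymp\sqrt r$ and $m=1$. So for $m=1$ the Hamming bound of Theorem 3.9 is optimal up to $\Lambda_c$, throughout the range $1\le\nu\lesssim\sqrt c$.

Some assumption on the inputs is also necessary. On $k$ points at mutual distance $2\sqrt c$, every assignment of the vectors $\pm(1,\dots,1)$ is 1-Lipschitz. The problem then contains binary classification with VC dimension $k\asymp D$, and the rate is $\sqrt{D/n}$ for every $c$.

## 4. Generalization Analysis for Macro-Averaged AUC

Let $p_j=P(y_j=1)\in(0,1)$ and $\tau_j=p_j(1-p_j)$. Let $\bar\tau=c/\sum_j\tau_j^{-1}$ be the harmonic mean of the $\tau_j$. For independent examples $(x,y)$ and $(x',y')$, the surrogate risk is

$$R(f)=\frac1c\sum_{j=1}^c\mathbb E\big[\ell(f_j(x)-f_j(x'))\,\big|\,y_j=1,\ y'_j=-1\big].$$

In $\widehat R_S(f)$, the $j$-th term is the average over all pairs of a relevant and an irrelevant training instance. It is zero if there is no such pair.

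**Theorem 4.1.** *Under Assumptions 3.1 and 3.3, for $n\ge2$,*

$$\Delta(\mathcal F)\le\Lambda_c\sqrt{\frac{(m^2+\nu^2D/c)\log(1/\bar\tau)}{n\bar\tau}}.$$

*Proof Sketch.* A pair of Gaussian-generated inputs is again Gaussian-generated. We reduce the empirical risk to an average over independent pairs and apply Lemma 3.8. □

**Remark 4.2.** If every label has frequency $p\le1/2$, the complexity $D$ is divided by about $ncp$, the expected number of relevant instance–label pairs. Each label needs only about $m^2+\nu^2D/c$ relevant instances, up to the factor $c^{o(1)}\log(1/p)$.

## 5. Comparison with Related Work

The rate $\sqrt{D/(nc)}$ is classical when the tasks have independent samples (Baxter, 2000; Maurer et al., 2016). For shared instances, bounds that decrease with $c$ are known for norm-constrained linear and kernel predictors (Yu et al., 2014; Wu & Zhu, 2020). General vector-contraction inequalities (Maurer, 2016; Foster & Rakhlin, 2019) do not divide the complexity of a learned representation by $c$. To our knowledge, Theorem 3.9 is the first bound that does so for general Lipschitz models and arbitrary labels.

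Zhang & Zhang (2024) state bounds with no complexity term for general bounded classes, and deduce a $\widetilde O(1/\sqrt{nc})$ rate for the Hamming loss. Their inequality (11) applies the Khintchine inequality to an expected supremum, where it does not hold. Letting $M\to\infty$ in Theorem 3.12 shows that a complexity term is needed. Schliserman & Koren (2024) had already noted that their $\ell_2$ bound requires further assumptions. Theorem 3.9 shows that the multi-task scale they proposed is nevertheless correct for the complexity term, under our assumptions. Their Macro-Averaged AUC bound and that of Wu et al. (2023) do not exhibit the factor $D/c$.

Bubeck & Sellke (2021) first combined Lipschitz models, concentrated inputs and a union bound, for scalar outputs. Applied label by label, their bound is of order $\sqrt{(m+\nu^2D)/n}$. Theorem 3.9 divides the second term by $c$. The extension is not a direct one, because a vector-valued Lipschitz map does not concentrate around its mean.

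Several ingredients of our proofs come from elsewhere. Chaining by empirical approximation is Maurey's method, as used by Rudelson & Vershynin (2008). For linear maps, estimates like Lemma 3.7 follow from the theory of chaos processes (Krahmer et al., 2014). Lemma 3.8 uses mutual-information bounds (Xu & Raginsky, 2017; Bu et al., 2020), their chained forms (Asadi et al., 2018; Zhou et al., 2022), and decomposition by Gaussian observations (Eldan, 2020; El Alaoui & Montanari, 2022). The new ingredient is the recursion that proves Lemma 3.7 for nonlinear maps.

## 6. Discussion

The results separate two kinds of label correlation. Arbitrary dependence among the observed labels is paid for once, through the term $\sqrt{m/n}$. Correlation among the model's scores enters through $\nu$, and determines how much of the complexity $D$ the labels share.

There are three limitations. First, the Hamming bound improves on the usual $\sqrt{D/n}$ only when $\nu\Lambda_c\ll\sqrt c$, and products of operator norms can be large in trained networks. Second, we do not know whether $\Lambda_c$ can be replaced by a power of $\log c$, or whether Theorem 3.9 holds under Assumption 3.2 alone. Third, the proofs use averaging over labels and do not cover the Subset loss.

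## 7. Conclusion

For Lipschitz models on Gaussian-generated inputs, multi-label learning under the surrogate Hamming loss attains the multi-task rate, up to an unavoidable term of order $1/\sqrt n$ and a subpolynomial factor in $c$. No independence or regularity of the labels is needed. The same inequality gives bounds for the Ranking loss and Macro-Averaged AUC.

## A. Appendix Outline

Appendix B lists the standard facts that we use. Appendix C proves Proposition 3.4 and Theorem 3.5. Appendix D proves Lemmas 3.7 and 3.8, Theorem 3.9 and Corollary 3.10. Appendices E and F prove Theorems 3.12 and 4.1.

## B. Preliminaries

For (B1)–(B4), see Boucheron et al. (2013).

**(B1)** The constant $\mathrm{sg}$ is a seminorm and does not increase under conditional expectation. If $V$ is centered and $\|V\|\le b$, then $\mathrm{sg}(V)\le b$. If $V$ is centered and $\Pr(\langle a,V\rangle>b\sqrt R)\le e^{-R}$ for all unit $a$ and all $R\in\{1,2,4,\dots\}$, then $\mathrm{sg}(V)\le Cb$.

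**(B2)** If $V$ has law $\pi$, then $\|\mathbb E_{\pi'}V\|\le\mathrm{sg}(V)\sqrt{2\,\mathrm{KL}(\pi'\|\pi)}$ for every law $\pi'$.

**(B3)** If $z_1,\dots,z_n$ are independent, then $\sum_iI(h;z_i)\le I(h;z_1,\dots,z_n)$, where $I$ is mutual information.

**(B4)** If $\varphi$ is $\lambda$-Lipschitz and $\xi$ is standard Gaussian, then $\Pr(\varphi(\xi)>\mathbb E\varphi+\lambda t)\le e^{-t^2/2}$. The Poincaré inequality gives $\mathrm{Var}(\varphi^2)\le4\lambda^2\mathbb E\varphi^2$.

**(B5)** If $M_1,\dots,M_k$ are i.i.d. $q\times d$ matrices with $\|M_l\|_{\rm op}\le\lambda$, then

$$\mathbb E\Big\|\frac1k\sum_lM_l-\mathbb EM_1\Big\|_{\rm op}^2\le\frac{C\lambda^2\log(2kq)}{k}.$$

To see this, symmetrize and restrict to the joint row space, which has dimension at most $kq$. Then apply the bound for matrix Rademacher series (Tropp, 2015, Theorem 4.1.1).

**(B6)** Let $x\sim N(x_0,vI_d)$ and let $Z_1,\dots,Z_d:\mathbb R^d\to\mathbb R^q$ be Lipschitz. Put $\delta Z=\sum_i\big(v^{-1}(x-x_0)_iZ_i-\partial_iZ_i\big)$. For Lipschitz $a:\mathbb R^d\to\mathbb R^q$,

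$$\sum_i\mathbb E\langle\partial_ia,Z_i\rangle=\mathbb E\langle a,\delta Z\rangle,\qquad\mathbb E\|\delta Z\|^2=\frac1v\sum_i\mathbb E\|Z_i\|^2+\sum_{i,j}\mathbb E\langle\partial_jZ_i,\partial_iZ_j\rangle.$$

These are Gaussian integration by parts and the Skorokhod isometry (Nualart, 2006, Proposition 1.3.1), summed over output coordinates.

## C. The Basic Bound

### C.1. Proof of Proposition 3.4

For $L_H$, take

$$g_f=(2c)^{-1/2}\big(\ell(f_j),\ell(-f_j)\big)_{j\le c},\qquad u(y)=(2/c)^{1/2}\big(\mathbb 1[y_j=1],\mathbb 1[y_j=-1]\big)_{j\le c}.$$

For $L_R$, take

$$g_f=\frac1c\big(\ell(f_p-f_{p'})\big)_{p,p'\le c},\qquad u(y)=\frac{c}{|Y^+||Y^-|}\big(\mathbb 1[p\in Y^+,\,p'\in Y^-]\big)_{p,p'\le c}.$$

The norms are immediate. The Lipschitz bound for $L_R$ uses $\sum_{p,p'}(v_p-v_{p'})^2\le2c\|v\|^2$. □

### C.2. Proof of Theorem 3.5

Put $\lambda=\nu/\sqrt c$. Let $P_1,\dots,P_m$ be the mixture components, and let $\zeta_i$ be the component of $x_i$. By symmetrization, $\Delta(\mathcal F)\le2\mathbb E\widehat{\mathfrak R}$, where

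$$\widehat{\mathfrak R}=\mathbb E_\epsilon\max_{g\in\{\pm g_f\}}\frac1n\sum_i\epsilon_i\langle u(y_i),g(x_i)\rangle.$$

Fix the sample and let $g^\epsilon$ attain the maximum. Put $\bar g_i=\mathbb E_\epsilon[\epsilon_ig^\epsilon]$. The Cauchy–Schwarz inequality gives $\widehat{\mathfrak R}^2\le\frac2n\sum_i\|\bar g_i(x_i)\|^2$. Since $\bar g_i$ is an average of maps $\pm g_f$,

$$\frac1n\sum_i\|\bar g_i(x_i)\|^2\le\frac1n\sum_i\|\bar g_i\|^2_{L_2(P_{\zeta_i})}+\max_{f,f'}\frac1n\sum_i\big|k_{ff'}(x_i)-\mathbb E_{P_{\zeta_i}}k_{ff'}\big|,$$

where $k_{ff'}=\langle g_f,g_{f'}\rangle$.

Bessel's inequality gives $\sum_i\|\bar g_i\|^2_{L_2(P_a)}\le1$ for each $a$. So the first term is at most $m/n$.

Given the $\zeta_i$, each centered $k_{ff'}(x_i)$ has sub-Gaussian constant at most $2\lambda$. Writing the absolute values as signs, the second term is a maximum of at most $2^n|\mathcal F|^2$ sub-Gaussian averages. Its expectation is at most $4\lambda\sqrt{(D+n)/n}$. Taking square roots completes the proof. □

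## D. The Tighter Bounds

### D.1. Proof of Lemma 3.7

If $\lambda\ge1$, the claim follows from (B1). So let $\lambda<1$.

We may assume that $h$ takes finitely many values. Indeed, replace $h$ by its conditional expectation on a finite partition of its range into cells of small diameter in the supremum norm. By (B1), this preserves the hypotheses and changes $\mathrm{sg}(h(x))$ by a uniformly small amount. Write $h=h_\theta$, where $\theta$ has law $\pi$ on a finite set.

**Notation.** Set $L=8+\log q$ and fix $Q\ge4L$. For $R\ge1$, let $\mathcal A_R$ be the family of sets $A$ with $\pi(A)\ge e^{-R}$. Put $\pi_A=\pi(\cdot\mid A)$ and $h_A=\mathbb E_{\pi_A}h_\theta$.

Let $(B_s)_{s\in[0,1]}$ be a standard Brownian motion in $\mathbb R^d$. Let $\mathbb E_s$ denote integration over $x\sim N(B_s,(1-s)I)$. For bounded Lipschitz maps $a,b$, with Jacobian $\nabla a\in\mathbb R^{q\times d}$, define

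$$\langle a,b\rangle_s=\mathbb E_s\langle a,b\rangle,\qquad d_s(a)=\big(\mathbb E_s\|\nabla a\|_{\rm op}^2\big)^{1/2},\qquad J_s(a,b)=\mathbb E_s\big[(\nabla a)^\top b\big]\in\mathbb R^d.$$

We use $d_s$ and $J_s$ only for $s<1$. They satisfy $\|J_s(a,b)\|\le d_s(a)\|b\|_s$. Itô's formula for the heat semigroup gives

$$\langle a,b\rangle_1=\langle a,b\rangle_0+\int_0^1\big\langle J_s(a,b)+J_s(b,a),\,dB_s\big\rangle.\tag{1}$$

The quantities to be bounded are

$$\omega_s(R)=\max_{A\in\mathcal A_R}\|h_A\|_s,\qquad\Gamma(R)=\big(\mathbb E\,\omega_1(R)^4\big)^{1/2},\qquad\psi(R)=\frac{\Gamma(R)}R+\lambda^2.$$

The norm $\|\cdot\|_0$ is that of $L_2(\gamma)$. The process $\omega_s(R)^2$ is a maximum of martingales, and $\omega_1(R)$ is a $\lambda$-Lipschitz function of $B_1$. So (B2), Jensen's inequality and (B4) give, in turn,

$$\omega_0(R)^2\le2\sigma^2R,\qquad\mathbb E\,\omega_s(R)^4\le\Gamma(R)^2,\qquad\Gamma(R)\le\mathbb E\,\omega_1(R)^2+2\lambda^2.\tag{2}$$

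For every $v$ with $\|v\|_s=1$,

$$\pi\big(\langle v,h_\theta\rangle_s>\omega_s(R)\big)<e^{-R}.\tag{3}$$

Otherwise this event would belong to $\mathcal A_R$, and its conditional mean would have norm greater than $\omega_s(R)$.

In Steps 1 to 3, the time $s<1$, the path $B$ and a set $A\in\mathcal A_R$ are fixed.

**Step 1: the spectrum.** Let $\eta_1\ge\eta_2\ge\cdots$ be the eigenvalues of the second-moment operator $\mathbb E_{\pi_A}[h_\theta\otimes h_\theta]$ with respect to $\langle\cdot,\cdot\rangle_s$. Put $r=\lceil QR/4\rceil$, and let $\Pi$ be the projection onto the leading $r$ eigenvectors.

The unit sphere in the range of $\Pi$ has a $1/2$-net of size at most $5^r$. Apply (3) at level $QR$ to each point of the net, and use $\pi_A\le e^R\pi$. This gives

$$\pi_A\big(\|\Pi h_\theta\|_s>2\omega_s(QR)\big)\le5^re^{R-QR}\le e^{-Q/2}\le\lambda^2,$$

where we used $Q\ge4L\ge32$ and $\lambda\ge1/q$. Since $\|h_\theta\|_s\le1$,

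$$\mathbb E_{\pi_A}\|\Pi h_\theta\|_s^2\le M_s:=4\omega_s(QR)^2+\lambda^2,\qquad\eta_{r+1}\le\frac{4M_s}{QR}.\tag{4}$$

**Step 2: integration by parts.** We claim that every bounded $\lambda$-Lipschitz map $a$ satisfies

$$\mathbb E_{\pi_A}\|J_s(a,h_\theta)\|^2\le\lambda^2M_s+\|a\|_s^2\Big(\frac{4M_s}{QR(1-s)}+\lambda^2\Big).\tag{5}$$

Put $h_\theta^\perp=h_\theta-\Pi h_\theta$ and $w_\theta=J_s(a,h^\perp_\theta)$. Let $\alpha=\mathbb E_{\pi_A}\|w_\theta\|^2$. Because $\mathbb E_{\pi_A}[\Pi h_\theta\otimes h_\theta^\perp]=0$, the left side of (5) equals

$$\mathbb E_{\pi_A}\|J_s(a,\Pi h_\theta)\|^2+\alpha\le\lambda^2M_s+\alpha.$$

For the same reason,

$$Z_i:=\mathbb E_{\pi_A}[w_{\theta,i}\,h_\theta]=\mathbb E_{\pi_A}[w_{\theta,i}\,h_\theta^\perp].$$

The second expression and the Cauchy–Schwarz inequality give $\sum_i\|Z_i\|_s^2\le\eta_{r+1}\alpha$. The first expression gives, at almost every point and with $\theta,\theta'$ independent under $\pi_A$,

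$$\sum_{i,j}\langle\partial_jZ_i,\partial_iZ_j\rangle=\mathbb E_{\theta,\theta'}\big\langle(\nabla h_\theta)w_{\theta'},\,(\nabla h_{\theta'})w_\theta\big\rangle\le\lambda^2\alpha.$$

By (B6),

$$\alpha=\sum_i\langle\partial_ia,Z_i\rangle_s=\langle a,\delta Z\rangle_s\le\|a\|_s\sqrt{\alpha\Big(\frac{\eta_{r+1}}{1-s}+\lambda^2\Big)}.$$

Solving for $\alpha$ and using (4) proves (5). The left side of (5) is also at most $\lambda^2$.

**Step 3: approximating the integrand.** Let $k\le2\lambda^{-2}$, and let $t=(\theta_1,\dots,\theta_k,\theta'_1,\dots,\theta'_k)$ be a tuple of indices. Put $\bar h=\frac1k\sum_lh_{\theta_l}$ and $\bar h'=\frac1k\sum_lh_{\theta'_l}$.

Let $a_s$ minimize $d_s(a-\bar h)$ over the finite set $\{h_{A'}:A'\in\mathcal A_R\}$, with ties broken in a fixed order. Define

$$G_s(t)=J_s(a_s,\bar h').$$

For fixed $t$, this is a bounded Borel function of $(s,B_s)$. It does not depend on $A$. The map $a_s$ is $\lambda$-Lipschitz, satisfies $\|a_s\|_s\le\omega_s(R)$, and depends only on the first half of $t$.

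Now draw the entries of $t$ independently from $\pi_A$. By the choice of $a_s$ and (B5),

$$\mathbb E_t\,d_s(a_s-\bar h)^2\le\frac{CL\lambda^2}k,\qquad\mathbb E_t\,d_s(a_s-h_A)^2\le\frac{CL\lambda^2}k.\tag{6}$$

Write

$$J_s(h_A,h_A)-G_s(t)=J_s(h_A-a_s,\,h_A)+J_s(a_s,\,h_A-\bar h').$$

Bound the first term by (6). Given $a_s$, the second term is an average of $k$ independent centered vectors, so (5) applies to it. We obtain

$$\mathbb E_t\|J_s(h_A,h_A)-G_s(t)\|^2\le\frac{CV_s}k,\tag{7}$$

where

$$V_s=L\lambda^2\big(\omega_s(R)^2+\lambda^2\big)+\min\Big\{\lambda^2,\ \lambda^2M_s+\frac{\omega_s(R)^2M_s}{QR(1-s)}\Big\}.$$

Suppose in addition that $k\ge\lambda^{-2}$. Then $\mathbb E_t\|\bar h'\|_s^2\le\omega_s(R)^2+\lambda^2$. The two halves of $t$ are independent, so (6) gives

$$\mathbb E_t\|J_s(\bar h,\bar h')-G_s(t)\|^2\le\frac{CV_s}k.\tag{8}$$

**Step 4: chaining.** Let $A=A(B_1)$ attain $\omega_1(R)$. Choose the integer $j_*$ with $\lambda^{-2}\le2^{j_*}<2\lambda^{-2}$, so that $j_*\le CL$. Given $B$, draw independent tuples $t_0,\dots,t_{j_*}$ from $\pi_A$ as in Step 3, with $k=2^j$ for $t_j$. Let $\bar h,\bar h'$ be the averages formed from $t_{j_*}$.

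Given $B$, the conditional mean of $\langle\bar h,\bar h'\rangle_s$ is $\|h_A\|_s^2$. So (1), (2) and the symmetry between $\bar h$ and $\bar h'$ give

$$\mathbb E\,\omega_1(R)^2\le2\sigma^2R+2\,\mathbb E\int_0^1\langle J_s(\bar h,\bar h'),dB_s\rangle.\tag{9}$$

Here and below, stochastic integrals are defined for each of the finitely many fixed tuples, and then evaluated at the random tuple. Decompose

$$J_s(\bar h,\bar h')=G_s(t_0)+\sum_{j=1}^{j_*}\big(G_s(t_j)-G_s(t_{j-1})\big)+\big(J_s(\bar h,\bar h')-G_s(t_{j_*})\big).$$

Let $H_s$ be any of these $j_*+2$ terms, and let $K$ be the number of sampled indices on which it depends. By (7), (8) and $\|J_s(h_A,h_A)\|\le\lambda\omega_s(R)$,

$$\mathbb E\big[\|H_s\|^2\,\big|\,B\big]\le CV_s/K.$$

Put $X=\int_0^1\langle H_s,dB_s\rangle$ and $[X]=\int_0^1\|H_s\|^2ds$. For fixed indices, $H_s$ is bounded and adapted, so $\mathbb Ee^{\beta X-\beta^2[X]/2}=1$. The conditional law of the $K$ indices given $B$ is at most $e^{KR}\pi^{\otimes K}$. Hence, for the random indices,

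$$\mathbb Ee^{\beta X-\beta^2[X]/2}\le e^{KR}\qquad\text{for all }\beta>0.$$

Jensen's inequality and optimization over $\beta$ give $\mathbb EX\le\sqrt{2KR\,\mathbb E[X]}$. Summing over the terms in (9),

$$\mathbb E\,\omega_1(R)^2\le2\sigma^2R+CL\Big(R\,\mathbb E\int_0^1V_s\,ds\Big)^{1/2}.\tag{10}$$

**Step 5: the recursion.** In the minimum defining $V_s$, use the first entry for $s>1-\lambda^2$ and the second entry otherwise. We have $\int_0^{1-\lambda^2}ds/(1-s)\le2L$. By (2) and the Cauchy–Schwarz inequality,

$$\mathbb E\int_0^1V_s\,ds\le C\Big[L\lambda^2\big(\Gamma(R)+\lambda^2\big)+\lambda^2\big(\Gamma(QR)+\lambda^2\big)+L\,\Gamma(R)\frac{\Gamma(QR)+\lambda^2}{QR}\Big].$$

Now $\Gamma(R)+\lambda^2\le R\psi(R)$ and $\lambda^2\le\psi(QR)$. So the right side is at most

$$CR\big[L\psi(R)\psi(QR)+Q\lambda^2\psi(QR)\big].$$

Insert this into (10), use the last inequality of (2), and divide by $R$:

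$$\psi(R)\le2\sigma^2+3\lambda^2+CL^{3/2}\sqrt{\psi(R)\psi(QR)}+CL\sqrt{Q\lambda^2\psi(QR)}.$$

By the inequality of arithmetic and geometric means,

$$\psi(R)\le C(\sigma^2+Q\lambda^2)+CL^3\,\psi(QR).\tag{11}$$

Since $\Gamma\le1$, we have $\psi(R)\le2\lambda^2$ for $R\ge\lambda^{-2}$. Take $Q=4Le^{\sqrt{L\log L}}$. Starting from any $R\ge1$, at most $2\sqrt{L/\log L}+1$ iterations of (11) reach this range. Therefore

$$\psi(R)\le e^{C\sqrt{L\log L}}(\sigma^2+\lambda^2)\qquad\text{for all }R\ge1.\tag{12}$$

**Step 6: conclusion.** Let $x=B_1$ and

$$b(x)=\lambda+\sum_{j\ge0:\ 2^j\le\lambda^{-2}}2^{-j/2}\,\omega_1(2^j).$$

Then $\omega_1(R)\le b(x)\sqrt R$ for every $R\in\{1,2,4,\dots\}$. For $R>\lambda^{-2}$ this holds because $\omega_1\le1$.

We have $\mathbb Eh=0$ in $L_2(\gamma)$, and hence everywhere by continuity. So (3) at $s=1$ and (B1) give $\mathrm{sg}(h(x))\le Cb(x)$. The sum defining $b$ has at most $CL$ terms, and the $j$-th has mean at most $\sqrt{\psi(2^j)}$. Now (12) proves the lemma. □

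### D.2. Proof of Lemma 3.8

Write $S=(z_1,\dots,z_n)$. Let $\Delta_S(g)$ be the empirical mean of $\langle u,g\rangle$ minus its population mean. This is linear in $g$.

**Step 1: one random map.** Let $h$ be a centered random map in the span of $\mathcal G$, jointly distributed with $S$. Suppose that $\|h\|\le2$, that $h$ is $2\lambda$-Lipschitz in $\xi$, and that each component $h(a,\cdot)$ has sub-Gaussian constant at most $\sigma$ in $L_2(\gamma;\mathbb R^q)$. We claim that

$$\mathbb E\Delta_S(h)\le\Lambda_q(\sigma+\lambda)\,\bar U\sqrt{\frac{I(h;S)}n},\qquad\bar U=U\sqrt{\log\frac{eU'}U}.\tag{13}$$

Let $k(a,\xi)=\mathrm{sg}(h(a,\xi))$, computed under the marginal law of $h$. The population mean of $\langle u,h\rangle$ has expectation zero, because $h$ is centered. Condition on $z_i$, and apply (B2) and the Cauchy–Schwarz inequality:

$$\mathbb E\langle u_i,h(\zeta_i,\xi_i)\rangle\le\big(\mathbb E[\|u\|^2k(\zeta,\xi)^2]\big)^{1/2}\sqrt{2I(h;z_i)}.$$

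Lemma 3.7 applied to $h/2$ gives $b:=\max_a\mathbb Ek(a,\xi)\le\Lambda_q(\sigma+\lambda)$. By (B1), $k$ is $2\lambda$-Lipschitz in $\xi$. So (B4) gives $\mathbb E(k-b-2\lambda t)_+^2\le8\lambda^2e^{-t^2/2}$ for $t\ge0$. Take $t=2\sqrt{\log(U'/U)}$ and use

$$\|u\|\,k\le\|u\|(b+2\lambda t)+U'(k-b-2\lambda t)_+.$$

This yields $(\mathbb E[\|u\|^2k^2])^{1/2}\le U(b+2\lambda t+3\lambda)$. Averaging over $i$ and using (B3) proves (13).

**Step 2: decomposing the maximizer.** Let $\hat g$ maximize $\Delta_S$ over $\mathcal G\cup(-\mathcal G)$. Equip the span of $\mathcal G$ with the Euclidean norm whose square is $\sum_{a\le m}\|g(a,\cdot)\|_{L_2(\gamma)}^2$. In this norm, $\hat g$ has squared length at most $m$.

Let $N_1,N_2,\dots$ be independent standard Gaussian vectors in this space, independent of $S$. Put

$$W_j=\hat g+2^{-j}N_j,\qquad g_j=\mathbb E[\hat g\mid W_1,\dots,W_j],\qquad g_0=\mathbb E\hat g.$$

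For $j\ge1$,

$$\hat g-g_j=2^{-j}\big(\mathbb E[N_j\mid W_1,\dots,W_j]-N_j\big).$$

By (B1), every component of $\hat g-g_j$ therefore has sub-Gaussian constant at most $2^{1-j}$. This also holds for $j=0$, by boundedness.

Let $j_0=\max\{0,\lceil\log_2(1/\lambda)\rceil\}$ and write

$$\hat g=g_0+\sum_{j=1}^{j_0}(g_j-g_{j-1})+(\hat g-g_{j_0}).$$

The term $g_0$ is deterministic, so $\mathbb E\Delta_S(g_0)=0$. Every other term is centered, bounded by 2, and $2\lambda$-Lipschitz.

The increment $g_j-g_{j-1}$ is a conditional expectation of $\hat g-g_{j-1}$. Its components thus have sub-Gaussian constant at most $2^{2-j}$. Also $\lambda\le2^{1-j}$ for $j\le j_0$. By data processing and the capacity bound for Gaussian channels,

$$I(g_j-g_{j-1};S)\le I(W_1,\dots,W_j;\hat g)\le\frac m2\sum_{l\le j}4^l\le m4^j.$$

So (13) bounds the contribution of each increment by $\Lambda_q\bar U\sqrt{m/n}$.

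The remainder $\hat g-g_{j_0}$ has sub-Gaussian constant at most $2\lambda$ in each component. Its mutual information with $S$ is at most $I(\hat g;S)\le\log(2|\mathcal G|)$. So it contributes at most $\Lambda_q\bar U\lambda\sqrt{\log(2|\mathcal G|)/n}$.

Finally, $j_0\le1+\log_2q$, so the number of increments is absorbed into $\Lambda_q$. □

### D.3. Proof of Theorem 3.9

Apply Lemma 3.8 to the maps $g_f\circ\Psi_\zeta$ of Proposition 3.4.

For $L_H$, take $q=2c$, $\lambda=\nu/\sqrt c$ and $U=U'=\sqrt2$.

For $L_R$, take $q=c^2$, $\lambda=\sqrt2\nu/\sqrt c$ and $U=U'=\sqrt{2c/s}$. This choice is valid because $|Y^+||Y^-|\ge sc/2$.

Both losses lie in $[0,1]$, so McDiarmid's inequality gives the high-probability statement. □

### D.4. Proof of Corollary 3.10

Give the weights the norm $\max_t\|W_t\|_{\rm op}/\rho_t$. Its unit ball has an $\varepsilon$-net of size at most $(3/\varepsilon)^N$ for $\varepsilon\le1$.

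Replacing the layers one at a time shows that two networks at distance $\varepsilon$ differ at $x$ by at most $T\rho\varepsilon\|x\|$. Take $\varepsilon=(1+n\mu T\rho\,\mathbb E\|x\|)^{-1}$. Passing to the net then changes $\Delta$ by at most $2/n$. Apply Theorem 3.9 to the net. □

## E. Proof of Theorem 3.12

Split the labels into $b=c/r$ groups of size $r$. Let $x=(x_{a,l})_{a\le b,\,l\le M}$ be standard Gaussian. For $\theta\in\{1,\dots,M\}^b$, let $f^\theta_j(x)=[x_{a,\theta_a}]$ for each label $j$ in group $a$. Let $\mathcal F$ consist of these maps and the two constant maps $\pm(1,\dots,1)$.

All these maps are $\sqrt r$-Lipschitz, and $rD/c\le\log(6M)$. For any predictor $f$,

$$R(f)=\frac12-\frac1{2c}\sum_j\mathbb E\big(y_j[f_j(x)]\big).$$

**The term $1/\sqrt n$.** Let all labels equal one random sign that is independent of $x$ and has mean $\pm\beta$, where $\beta=1/(4\sqrt n)$. The two laws of the sample have KL divergence at most $3n\beta^2$, and hence total variation distance at most $1/2$.

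The best constant map has risk $(1-\beta)/2$. Averaged over the two laws, any learner has expected excess risk at least $\beta/4$. This proves the theorem when $M<2^{32}$.

**The term $\sqrt{\log M/n}$.** Let $M\ge2^{32}$ and $\beta^2=\min\{1,\log M/(32n)\}$. Draw $\theta$ uniformly. Given $x$, let all labels of group $a$ equal one random sign with mean $\beta\,\mathrm{sign}(x_{a,\theta_a})$, independently across groups. A standard normal variable $\xi$ satisfies $\mathbb E|[\xi]|>0.6$, so $R(f^\theta)\le\frac12-0.3\beta$.

Fix a label $j$ in group $a$. The functions $\mathrm{sign}(x_{a,l})$ for $l\le M$ are orthonormal. So at most 16 of them have inner product at least $1/4$ with $[\hat f_j]$.

The other groups are independent of group $a$. Comparing the labels of group $a$ with fair coins gives $I(\theta_a;S)\le n\beta^2$. By Fano's inequality for lists, $\theta_a$ is among these at most 16 indices with probability at most

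$$\frac{n\beta^2+\log2}{\log(M/16)}\le\frac1{14}.$$

Hence the expected value of $y_j[\hat f_j(x)]$ is at most $\beta(\frac14+\frac1{14})\le0.35\beta$. Averaged over $\theta$, the expected excess risk is at least $\beta/8$. □

## F. Proof of Theorem 4.1

Let $\widehat R_j(f)\in[0,1]$ be the $j$-th empirical term, and let $n_j^+$ and $n_j^-$ be the numbers of relevant and irrelevant instances for label $j$. Put

$$T_j=\frac{n_j^+n_j^-}{n(n-1)\tau_j},\qquad\widetilde R(f)=\frac1c\sum_jT_j\widehat R_j(f).$$

Both are U-statistics of order two. The kernel of $\widetilde R(f)$ is $\langle u(y,y'),g_f(x,x')\rangle$, where

$$u(y,y')=\frac1{\sqrt c}\Big(\frac{\mathbb 1[y_j=1,\,y'_j=-1]}{\tau_j}\Big)_{j\le c},\qquad g_f(x,x')=\frac1{\sqrt c}\big(\ell(f_j(x)-f_j(x'))\big)_{j\le c}.$$

The mean of this kernel is $R(f)$.

Let $n'=\lfloor n/2\rfloor$. A U-statistic of order two is an average, over permutations of the sample, of means of $n'$ independent pairs (see Clémençon et al., 2008). By convexity, we may bound the deviations of $T_j$ and $\widetilde R$ by those of such means.

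First, $\mathbb E(T_j-1)^2\le1/(n'\tau_j)$. Therefore

$$\mathbb E\max_f|\widehat R_S(f)-\widetilde R(f)|\le\frac1c\sum_j\mathbb E|T_j-1|\le\frac1{\sqrt{n'\bar\tau}}.$$

Second, apply Lemma 3.8 to $n'$ independent pairs. A pair has $m^2$ mixture components. We may take $q=c$ and $\lambda=\sqrt2\nu/\sqrt c$. Moreover,

$$\mathbb E\|u\|^2=\frac1{\bar\tau},\qquad\|u\|^2\le\frac1c\sum_j\tau_j^{-2}\le\frac c{\bar\tau^2}.$$

With $U=\bar\tau^{-1/2}$ and $U'=\sqrt c/\bar\tau$, and since $\bar\tau\le1/4$, we have $\log(eU'/U)\le C\log(16c)\log(1/\bar\tau)$. Hence

$$\mathbb E\max_f|\widetilde R(f)-R(f)|\le\Lambda_c\sqrt{\frac{(m^2+\nu^2D/c)\log(1/\bar\tau)}{n'\bar\tau}}.$$

Adding the two bounds proves the theorem. □
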